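# Average-case nonconvergence of three-block ADMM for median subgroup analysis with uncentered covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise fusion is widely used to find latent subgroups, and it is usually computed by the alternating direction method of multipliers (ADMM). The robust method of Cheng et al uses a three-block ADMM that has been reported to converge. We show that, with the absolute loss, it can fail on ordinary regression data.

Take a fixed number of active sub-Gaussian covariates with a bounded density, a homogeneous start, and tuning parameters in the range of the oracle theory. For every fixed valid choice of the ADMM parameters, the algorithm fails to converge with asymptotic probability at least an explicit number $\Psi$. When the covariate density is everywhere positive, $\Psi>0$ exactly when the covariate mean is nonzero. It is about $0.20$ for a single $N(1,1)$ covariate. For normal covariates it tends to one as their number grows, if the standardized mean keeps a fixed nonzero length.

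We also allow general starts and $p\to\infty$ covariates, of which the inactive ones are independent standard normal. A bound of the same form then holds for failure to reach the oracle estimator with strictly complementary multipliers. When such convergence does occur with $n$ subjects in at least two subgroups, its linear rate is no better than $1-O_P\{1/(n^2p)\}$, even for centered covariates.

**KEYWORDS:** ADMM, median regression, penalized fusion, random matrices, subgroup analysis

## 1 | INTRODUCTION

Patients with the same diagnosis often fall into latent subgroups, and finding them after adjusting for covariates is a basic task in biomedical statistics. Ma and Huang[1] give each subject its own intercept and penalize all pairwise differences. Zhang et al[2] replace least squares by median regression. Cheng et al[3] treat M-estimation with high-dimensional covariates and compute their estimator by ADMM.[4]

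Cheng et al offer two guarantees: the oracle estimator is a local minimizer with probability tending to one, and the algorithm converges to a stationary point. Theorem 1 of the preprint version[5] makes the second precise. It asserts that the primal and dual residuals tend to zero for a class of convex losses that includes the absolute loss. The natural improvement would join the two guarantees and prove convergence to the oracle estimator, at least for most data sets.

The obstacle is that coefficients, intercepts and auxiliary variables are updated as three successive blocks. Chen et al[6] showed that three-block ADMM can diverge on a $3\times3$ linear system, and that it converges when two blocks are orthogonal. Lin et al[7] proved convergence when the third block has an identity constraint matrix and a smooth, very well conditioned objective. Xu and Wang[8] recently gave a nonconvergent example with an identity third block. These counterexamples are specially constructed. Sun et al[9] observed divergence numerically on random linear systems, but we know of no published proof of failure on data drawn from a regression model.

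In this article, we give such a proof for the absolute loss, under the conditions of Section 3. First, we reduce instability to the position of certain eigenvalues relative to a parabola. For continuous data, an unstable nondegenerate solution is almost surely not reached, even from a deterministic start. Second, for fixed numbers of subgroups and active covariates, we bound the probability of instability below by the probability that a small random matrix has a nonreal eigenvalue. This disproves the assertion about residuals. Third, for normal covariates whose standardized mean has fixed nonzero length, we show that the bound tends to one with the number of active covariates. Thus an arbitrarily small departure from orthogonality can make failure typical, and no fixed choice of the ADMM parameters prevents it.

## 2 | METHODS

Consider the model $y_i=\mu_i+x_i^\top\beta+\varepsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$, and the objective function

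$$
\frac1n\sum_{i=1}^n|y_i-\mu_i-x_i^\top\beta|+\sum_{i<j}P_{\lambda_1,\gamma}(|\mu_i-\mu_j|)+\sum_{j=1}^pP_{\lambda_2,\gamma}(|\beta_j|). \tag{1}
$$

Here $P_{\lambda,\gamma}$ is the SCAD or MCP penalty. Its slope is $\lambda$ at the origin and vanishes beyond $\gamma\lambda$.

### 2.1 | Computation

Let $D$ be the pairwise difference matrix. Put $\theta=(\beta,\mu)$, $A\theta=(-X\beta-\mu,\,D\mu,\,\beta)$ and $b=(y,0,0)$. Then (1) is a separable function $\Phi(v)$ of $v=(z,s,w)=A\theta+b$. With multipliers $u=(u_1,u_2,u_3)$ and $R=\operatorname{diag}(r_1I,r_2I,r_3I)$, the augmented Lagrangian is

$$
\Phi(v)+u^\top(A\theta+b-v)+\tfrac12(A\theta+b-v)^\top R(A\theta+b-v).
$$

One iteration of the algorithm of Cheng et al[3] minimizes this over $\beta$, then $\mu$, then $v$, and finally adds $R(A\theta+b-v)$ to $u$.

We call the parameters *valid* if $r_1>0$ and $r_2,r_3$ exceed $1/(\gamma-1)$ for SCAD or $1/\gamma$ for MCP. We assume this throughout, and the values used by Cheng et al satisfy it. The $v$-step is then strictly convex and is solved by piecewise affine thresholding. At iteration $k$ the primal residual is $A\theta^k+b-v^k$ and the dual residual is $A^\top R(v^k-v^{k-1})$.

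A starting value is *admissible* if each entry is a rational function of $(X,y)$ whose denominator has no real zero. The functions may be chosen from a fixed countable list after seeing the data. This covers constants, the choice $\mu=y$, the sample median, ridge estimates, and warm starts along a fixed grid.

### 2.2 | A criterion for instability

Consider a fixed point $(\theta^*,v^*,u^*)$. Let $G$ be the membership matrix of the level sets of $\mu^*$, let $\mathcal A$ be the support of $\beta^*$, and let $B=\{i:z_i^*=0\}$. Write $Z=(G,X_{\mathcal A})$, and let $Z_B$ consist of its rows in $B$. The fixed point is *regular* if:

1. $\mathcal A$ is nonempty, and $Z_B$ is square and invertible;
2. the nonzero entries of $s^*$ and $w^*$ exceed $\gamma\lambda_1$ and $\gamma\lambda_2$, respectively, in absolute value;
3. the multipliers of the zero entries of $z^*$, $s^*$ and $w^*$ are smaller than $1/n$, $\lambda_1$ and $\lambda_2$, respectively, in absolute value.

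The last requirement is strict complementarity. Let $\Pi$ be the diagonal 0–1 matrix that selects the zero entries of $v^*$, and define

$$
C=A^\top R\,\Pi A,\qquad
M=\begin{pmatrix}r_1X^\top X+r_3I&0\\ r_1X&r_1I+r_2D^\top D\end{pmatrix}.
$$

The first requirement makes $C$ positive definite. We call a regular fixed point *unstable* if $C^{-1}M$ has an eigenvalue $t$ with

$$
(\operatorname{Im}t)^2>\operatorname{Re}t-\tfrac34. \tag{2}
$$

**Theorem 1.** *Suppose that $(X,y)$ has a Lebesgue density and the start is admissible. With probability one, the algorithm does not converge to an unstable regular fixed point.*

The proof is in Appendix A. Linearizing ADMM at a strictly complementary solution is standard.[10,11] The difficulty is to exclude an exact landing on the stable subspace. The usual argument[12] needs a random start and a locally invertible iteration, and we have neither. We use the algebraic independence of the data instead.

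## 3 | ASYMPTOTIC PROPERTIES

We let $n\to\infty$ under the following conditions.

**C1.** There are $K\ge1$ subgroups with distinct intercepts, and $q\ge1$ nonzero coefficients. These numbers and values are fixed. The partition is deterministic, with group sizes satisfying $n_l/n\to\pi_l>0$. If $K\ge2$, every $n_l$ is odd.

**C2.** The active covariate vectors are i.i.d. and sub-Gaussian, with a bounded density and mean $m$. The errors are i.i.d. and independent of the covariates, with median zero and a bounded, continuous, positive density $f$. Neither law depends on $n$.

**C3.** Either $p=q$, or $p\to\infty$ and the inactive covariates are i.i.d. $N(0,1)$, independent of everything else.

**C4.** The parameters $r_1,r_2,r_3,\gamma$ are fixed, $\lambda_1+\lambda_2\to0$, and $n^2\lambda_1/\sqrt{\log n}\to\infty$. If $p>q$, then $n\lambda_2^2/\log p\to\infty$.

Odd group sizes prevent the usual nonuniqueness of medians. The errors need no moments. The rates in C4 are implied by those in the oracle theorem of Cheng et al.[3]

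Put $d=K+q$. Let $Z_i=(g_i,x_i)$, $i=1,\dots,d$, be i.i.d., where $x_i$ is an active covariate vector and $g_i$ is an independent group indicator with probabilities $\pi_l$. Reweight their joint law by the density

$$
\frac{\det(Z_1,\dots,Z_d)^2}{d!\,\det\Omega},\qquad \Omega=E\,Z_1Z_1^\top. \tag{3}
$$

With $E\,xx^\top$ denoting the unweighted second moment, define

$$
\mathcal C=\sum_{i=1}^d\binom1{x_i}\binom1{x_i}^{\!\top},\qquad
\mathcal M=\begin{pmatrix}1&m^\top\\0&E\,xx^\top\end{pmatrix}.
$$

Let $\Psi_K$ be the probability under (3) that the polynomial $\kappa\mapsto\det(\mathcal C-\kappa\mathcal M)$ has a nonreal root. It involves neither the error law nor any parameter of the algorithm.

The oracle estimator $\tilde\theta$ is the median regression fit with the true partition and support. We say that the algorithm *converges regularly* to $\tilde\theta$ if it converges to a regular fixed point with $\theta^*=\tilde\theta$.

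**Theorem 2.** *Assume C1–C4 and an admissible start. With probability tending to one, there is a regular fixed point with $\theta^*=\tilde\theta$. Moreover:*

*(a) With probability at least $\Psi_K-o(1)$, this fixed point is unstable and the algorithm does not converge regularly to $\tilde\theta$. If $K=1$ and $p=q$, the probability of instability tends to exactly $\Psi_1$.*

*(b) Let $K\ge2$ and $p\to\infty$. There are random variables $\epsilon_n=O_P\{1/(n^2p)\}$ such that, with probability tending to one, regular convergence to $\tilde\theta$ implies*

$$
\limsup_{k\to\infty}\|\theta^k-\tilde\theta\|^{1/k}\ge1-\epsilon_n .
$$

Part (b) holds for $m=0$ as well. It says that each further digit of accuracy eventually costs at least of order $n^2p$ iterations. The next theorem makes no assumption about the limit of the iterates.

**Theorem 3.** *Assume C2 and C4, with $p=q$ fixed and all coefficients fixed and nonzero. Let the $\mu_i$ be i.i.d. from a fixed finitely supported law, independent of the covariates and errors. Start from an admissible $\theta^0$ with equal intercepts, $v^0=A\theta^0+b$ and $u^0=0$.*

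*(a) With probability tending to one, $s^k=0$ for every $k$.*

*(b) With probability at least $\Psi_1-o(1)$, the primal and dual residuals do not both tend to zero.*

The zeros of $s^k$ encode the partition, so in (a) the sample is never split, however well separated the subgroups are. Part (b) contradicts Theorem 1 of the preprint[5] whenever $\Psi_1>0$. Nonconvexity is not the cause. We may take $\lambda_2=0$, and on the event in (a) the Lasso fusion penalty produces the same iterates.

**Theorem 4.** *(a) If $m=0$, then $\Psi_K=0$. If $m\neq0$ and the covariate density is everywhere positive, then $\Psi_K>0$.*

*(b) For $N(m,\Sigma)$ active covariates, $\Psi_K$ depends only on $q$, $K$ and $\delta=(m^\top\Sigma^{-1}m)^{1/2}$. If $q\to\infty$, $K$ is fixed and $\delta$ has a limit in $(0,\infty)$, then $\Psi_K\to1$.*

Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendix C.

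## 4 | EXAMPLES

### 4.1 | One normal covariate

Let $q=K=1$. By (11) in Appendix C, the relevant polynomial is

$$
(1+\delta^2)\kappa^2-\{2(1+\delta^2)+\xi^2+W+\sqrt2\,\delta\xi\}\kappa+2W,
$$

where $\xi\sim N(0,1)$ and $W\sim\chi_3^2$ are independent. Its discriminant is negative exactly when $(\xi,\sqrt W)$ lies in a disc:

$$
\Psi_1=\Pr\Big\{\big(\xi+\delta/\sqrt2\big)^2+\big(\sqrt W-\sqrt{2+2\delta^2}\big)^2<\delta^2/2\Big\}.
$$

For $\delta=1$ this is approximately $0.197$. In the setting of Theorem 3, a single $N(1,1)$ covariate therefore causes nonconvergence on at least about one large data set in five.

### 4.2 | Many normal covariates

Theorem 4(b) applies to independent unit-variance covariates of which one has mean $0.1$ and the rest are centered. It also applies to unit-variance covariates with common mean $a\ne0$ and common correlation $\varrho\in(0,1)$, since $\delta^2=qa^2/(1-\varrho+q\varrho)\to a^2/\varrho$. In both cases the failure probability in Theorem 3 exceeds any number below one when $q$, and then $n$, is large enough.

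## 5 | DISCUSSION

The oracle property of robust pairwise fusion does not extend to a convergence guarantee for this algorithm with the absolute loss, even on average over data. The cause is the asymmetry of $M$. The relevant eigenvalues of $C^{-1}M$ grow at least linearly in $n$, so any fixed angle with the real axis eventually puts them in the region (2). Updating $(\beta,\mu)$ jointly replaces $M$ by $A^\top RA$. All the eigenvalues are then real and at least one, and this instability disappears.

The results have several limits. They do not establish nonconvergence for the Huber or squared loss. They give no lower bound on the size of the persistent oscillation, which may be below the statistical error. Theorem 2 does not exclude limits at which a fusion multiplier equals its bound; Theorem 3 does, but only for $p=q$ and a homogeneous start. The limit in $q$ is taken after the limit in $n$.

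Our refutation concerns the convergence statement as formulated in the preprint,[5] since we have not examined the journal supplement. It does not conflict with the published simulations.[3] Those use mean-zero covariates and early stopping, and the tuning grid of the preprint begins at $\lambda_1=2/n^2$ for the absolute loss, below the range in C4.

## SUPPORTING INFORMATION

Throughout, $c$ denotes a positive constant that may change from line to line.

## APPENDIX A | PROOF OF THEOREM 1

Put $H=A^\top RA$, which is positive definite. For $k\ge1$, the first-order conditions of the three steps and the multiplier update give

$$
M(\theta^{k+1}-\theta^k)=-A^\top(2u^k-u^{k-1}),\qquad u^k\in\partial\Phi(v^k). \tag{4}
$$

Let $\mathbb K\subset\mathbb R$ be a countable field containing the parameters of the algorithm and the coefficients of all listed starting functions. Almost surely, the entries of $(X,y)$ are algebraically independent over $\mathbb K$. Fix such data, and suppose that the iterates converge to a regular fixed point. Write $e^k=\theta^k-\theta^*$.

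**Step 1: the local recursion.** Near a nonzero entry of $v^*$ the corresponding term of $\Phi$ is affine, so its multiplier is eventually constant. At a zero entry, a small nonzero value of $v^k$ would force the multiplier close to its bound, so that entry of $v^k$ is eventually zero. Hence $u^k-u^{k-1}=R\Pi Ae^k$ for large $k$. Differencing (4) gives

$$
M(e^{k+1}-2e^k+e^{k-1})+C(2e^k-e^{k-1})=0 .
$$

The characteristic polynomial is $\chi(\zeta)=\det\{(\zeta-1)^2M+(2\zeta-1)C\}$. Its roots are the solutions of

$$
\zeta^2-2(1-\kappa)\zeta+1-\kappa=0, \tag{5}
$$

as $\kappa$ ranges over the eigenvalues of $M^{-1}C$.

With $t=1/\kappa$ and $\omega=1/(1-\zeta)$, equation (5) becomes $(\omega-1)^2=1-t$. Also, $|\zeta|>1$ exactly when $\operatorname{Re}\omega<1/2$. So (5) has a root outside the closed unit disc exactly when $|\operatorname{Re}\sqrt{1-t}|>1/2$. This says $|1-t|>\operatorname{Re}t-1/2$, which is equivalent to (2).

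**Step 2: only one irreducible factor depends on $X$.** Keep $\Pi$ fixed and regard the entries of $X$ as indeterminates. The leading coefficient of $\chi$ in $\zeta$ is a constant multiple of $\Delta(X)=\det(r_1X^\top X+r_3I)$.

The polynomial $\Delta$ is irreducible over $\mathbb R$. Indeed, it has no real zero, and by the Cauchy–Binet formula it has degree two in each entry. A factor without real zeros cannot have degree one in an entry, so in any factorization each entry occurs in only one factor. Take two entries $a,a'$ in the same row or column and set the others to zero. Then $\Delta$ is proportional to $r_3+r_1(a^2+a'^2)$, which is not a function of $a$ times a function of $a'$. Hence all entries occur in the same factor.

Consequently $\chi=\chi_0\chi_1$ in $\mathbb K[X,\zeta]$, where $\chi_1$ is irreducible and $\chi_0$ is monic in $\zeta$. For every real $X$ we have $0\preceq C\preceq H\preceq M+M^\top$, so every eigenvalue of $M^{-1}C$ has modulus at most 2. By (5) the roots of $\chi$ are bounded uniformly in $X$. The coefficients of $\chi_0$ are therefore bounded polynomials, and hence constants.

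In particular, every root of $\chi_0$ is a root of $\chi$ at $X=0$. There $M=H$, so $\kappa\in[0,1]$ and $|\zeta|\le1$.

**Step 3: every root of $\chi_1$ is present in the iterates.** By algebraic independence, the field $\mathbb F=\mathbb K(X,y)\subset\mathbb R$ can be identified with a field of rational functions. Let $\mathcal R$ be its subring of functions that have a denominator without real zeros. The start lies in $\mathcal R$, and so do the entries of $M^{-1}$. Every branch of a thresholding rule is affine over $\mathbb K$. Hence every iterate lies in $\mathcal R$.

The group intercepts and active coefficients of $\theta^*$ equal $Z_B^{-1}y_B$, so they lie in $\mathbb F$. The vector $\beta^*_{\mathcal A}$ is nonzero and homogeneous of degree $-1$ in $X$. It is thus unbounded near $X=0$, so some entry of $\theta^*$ is not in $\mathcal R$.

Fix a tail of $(e^k)$ on which the recursion holds, and let $\nu$ be its monic annihilating polynomial of least degree. Then $\nu$ divides $\chi$ by the Cayley–Hamilton theorem. Its coefficients lie in $\mathbb F$, because they are the unique solution of linear equations over $\mathbb F$. By Gauss's lemma, either $\chi_1\mid\nu$ or $\nu\mid\chi_0$.

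In the second case, writing $\chi_0=\sum_ja_j\zeta^j$, we would have $\sum_ja_j\theta^{k+j}=\chi_0(1)\theta^*$ for large $k$. Since $\chi(1)=\det C\ne0$, this would put every entry of $\theta^*$ in $\mathcal R$. Therefore $\chi_1\mid\nu$.

The exponential growth rate of a linear recurrent sequence is the largest modulus of a root of its minimal polynomial. Thus

$$
|\zeta|\le\limsup_{k\to\infty}\|e^k\|^{1/k}\le1\quad\text{for every root }\zeta\text{ of }\chi_1. \tag{6}
$$

Together with Step 2, this shows that all roots of $\chi$ lie in the closed unit disc. By Step 1 the fixed point is not unstable. ∎

## APPENDIX B | PROOFS OF THEOREMS 2 AND 3

Here $Z=(G,X_{\mathcal A})$ refers to the true structure, and $\mathcal I$ is the inactive set. Write $\phi=(\alpha,\beta_{\mathcal A})$ for the group intercepts and active coefficients, with true value $\phi_0$. Put $L_n(\phi)=\|y-Z\phi\|_1/n$.

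The convex functions $L_n(\phi)-L_n(\phi_0)$ converge pointwise in probability, hence uniformly on compact sets,[15] to a function uniquely minimized at $\phi_0$. So for each $\epsilon>0$ there is $c>0$ such that, with probability tending to one,

$$
L_n(\phi)-L_n(\phi_0)\ge c\|\phi-\phi_0\|\quad\text{whenever }\|\phi-\phi_0\|\ge\epsilon. \tag{7}
$$

The next lemma is essentially due to Knight,[13] and the method goes back to Bassett and Koenker.[14] We include a proof because group indicators introduce a parity condition.

**Lemma 1.** *Under C1 and C2, the following holds with probability tending to one. The minimizer of $L_n$ is unique, and its zero residuals form a set $B$ with $Z_B$ square and invertible. There is a unique subgradient $u_1$ of $\|\cdot\|_1/n$ at the residual vector with $Z^\top u_1=0$, and $|u_{1i}|<1/n$ on $B$. Moreover, the rows of $Z_B$, in random order, converge in distribution to (3).*

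*Proof.* Fix a set $B$ of $d$ subjects that meets every group, and condition on $Z_B$, which is almost surely invertible. The vector $h=\sqrt n\,Z_B^{-1}\varepsilon_B$ has density $n^{-d/2}|\det Z_B|\prod_{i\in B}f(Z_i^\top h/\sqrt n)$. Define

$$
S(h)=\sum_{i\notin B}Z_i\operatorname{sgn}(\varepsilon_i-Z_i^\top h/\sqrt n),\qquad E_B=\{S(h)\in Z_B^\top(-1,1)^d\}.
$$

By the subgradient condition, $E_B$ almost surely implies the assertions about the minimizer and $u_1$, with this $B$. In particular, these events are almost surely disjoint.

The $l$th coordinate of $S(h)$, for $l\le K$, lies in $n_l-d_l+2\mathbb Z$, where $d_l$ counts the members of $B$ in group $l$. Equip the product of these cosets and $\mathbb R^q$ with $2^K$ times the product of counting and Lebesgue measure.

For fixed $h$, the vector $S(h)/\sqrt n$ tends in law to $N(-2f(0)\Omega h,\Omega)$. We need the local form of this statement. The characteristic function of a summand from group $l$ converges uniformly to $E\cos(a_l+\omega^\top x)$. On $[-\pi/2,\pi/2]\times\mathbb R^q$, its modulus is at most $\exp\{-c(a_l^2+\|\omega\|^2)\}$ near the origin and is bounded away from one elsewhere, for large $n$. Its squared modulus has a bounded integral, by Plancherel's theorem and the bounded density of $x$. Fourier inversion and dominated convergence now show that $n^{d/2}$ times the density of $S(h)$ tends to $\varphi_\Omega(2f(0)\Omega h)$, uniformly on bounded sets. Here $\varphi_\Omega$ is the $N(0,\Omega)$ density.

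Next we compute the measure of $Z_B^\top(-1,1)^d$. Its slice at given first $K$ coordinates has volume $2^d|\det Z_B|$ times a product of $K$ densities, the $l$th being that of a sum of $d_l$ independent uniforms on $(-1,1)$. Such a density sums to $1/2$ over a coset of $2\mathbb Z$, unless $d_l=1$ and the coset is odd. C1 excludes this exception, so the measure is $2^d|\det Z_B|$.

Integrating over $h$ and using Fatou's lemma gives

$$
\liminf_n n^d\Pr(E_B\mid Z_B)\ge\det(Z_B)^2/\det\Omega .
$$

Sum over $B$ and apply Fatou's lemma again. For each Borel set, the lower limit of the probability that some $E_B$ occurs with its randomly ordered rows in that set is at least its probability under (3). Since $E\det(Z_1,\dots,Z_d)^2=d!\det\Omega$, the law (3) has total mass one. Both conclusions follow. ∎

### Proof of Theorem 2

**Existence.** Take $u_1$ from Lemma 1 and put $u_3=X^\top u_1$. Put $u_{2,ij}=(u_{1i}-u_{1j})/n_l$ within group $l$, and $u_{2,ij}=0$ between groups. Then $A^\top u=0$ and $\|u_2\|_\infty=O(n^{-2})=o(\lambda_1)$. The active entries of $u_3$ vanish. Its inactive entries are conditionally centered normal with variance at most $1/n$, so they are uniformly $o_P(\lambda_2)$. By (7), the oracle estimator is consistent. Hence, with probability tending to one, we have a regular fixed point. Whether it is unstable depends only on $\tilde\theta$, not on the multipliers.

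**Reduction to dimension $d$.** Write $\mu=G\alpha+\mu^\circ$ with $G^\top\mu^\circ=0$, and let $\mu_l^\circ$ be the part of $\mu^\circ$ in group $l$. Then

$$
\theta^\top C\theta=r_1\|\mu_B+X_B\beta\|^2+r_2\sum_ln_l\|\mu_l^\circ\|^2+r_3\|\beta_{\mathcal I}\|^2 .
$$

Use as coordinates

$$
\vartheta=\big(\sqrt{r_1}(\mu_B+X_B\beta),\ (\sqrt{r_2n_l}\,\mu_l^\circ)_l,\ \sqrt{r_3}\,\beta_{\mathcal I}\big),
$$

so that $C$ becomes the identity. Put $\sigma_n^2=1/r_1+(p-q)/r_3$, and define $U$ by $\phi=\sigma_nU\vartheta$. We have

$$
Z_B\phi=(\mu_B+X_B\beta)-\mu_B^\circ-X_{B,\mathcal I}\beta_{\mathcal I},
$$

and $B$ is independent of $X_{\mathcal I}$. The law of large numbers and Lemma 1 give $UU^\top=(Z_B^\top Z_B)^{-1}+o_P(1)$.

The bilinear form of $M$ is

$$
\theta'^\top M\theta=r_1\{(X\beta')^\top X\beta+\mu'^\top X\beta+\mu'^\top\mu\}+r_2(D\mu')^\top D\mu+r_3\beta'^\top\beta .
$$

Uniformly over $\|\vartheta\|=1$, we have $\|\phi\|+\|\beta\|=O_P(\sigma_n)$ and $\|\mu^\circ\|=O(n^{-1/2})$. If $p>q$, we also have $\|X_{\mathcal I}\beta_{\mathcal I}\|=O_P(\sqrt n+\sqrt p)=o_P(\sqrt n\,\sigma_n)$. Further,

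$$
\|D\mu\|^2=n\|\mu^\circ\|^2+n^2\alpha^\top V_n\alpha,\qquad V_n=\operatorname{diag}(\hat\pi)-\hat\pi\hat\pi^\top,\quad\hat\pi_l=n_l/n .
$$

It follows that $C^{-1}M/(r_1n\sigma_n^2)$ is similar to

$$
T_n=U^\top(\mathcal M_n+n\mathcal V_n)U+E_n,\qquad\|E_n\|=o_P(1), \tag{8}
$$

where

$$
\mathcal M_n=\frac1n\begin{pmatrix}G^\top G&G^\top X_{\mathcal A}\\0&X_{\mathcal A}^\top X_{\mathcal A}\end{pmatrix},\qquad
\mathcal V_n=\frac{r_2}{r_1}\begin{pmatrix}V_n&0\\0&0\end{pmatrix}.
$$

**Part (a).** Uniformly for $\kappa$ in a fixed disc,

$$
\{U(I-\kappa E_n)^{-1}U^\top\}^{-1}=Z_B^\top Z_B+o_P(1).
$$

By Sylvester's determinant identity, with probability tending to one the zeros of $\det(I-\kappa T_n)$ in the disc are those of the analytic function

$$
n^{1-K}\det\big[\{U(I-\kappa E_n)^{-1}U^\top\}^{-1}-\kappa\mathcal M_n-\kappa n\mathcal V_n\big]. \tag{9}
$$

The kernel of $\mathcal V_n$ consists of the vectors with equal intercepts. On that kernel the forms $Z_B^\top Z_B$ and $\mathcal M_n$ converge to $\mathcal C$ and $\mathcal M$. On a fixed complement, of dimension $K-1$, the form $\mathcal V_n$ has a positive definite limit. Dividing the corresponding $K-1$ rows by $n$ shows that (9) converges in law, uniformly on the disc, to $c(-\kappa)^{K-1}\det(\mathcal C-\kappa\mathcal M)$.

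Fix $\varrho>1$. By Hurwitz's theorem, the lower limit of the probability that (9) has a zero with $|\kappa|<\varrho$ and $|\operatorname{Im}\kappa|>1/\varrho$ is at least the corresponding probability for the limit. The latter increases to $\Psi_K$ as $\varrho\to\infty$. Such a zero gives an eigenvalue $t=r_1n\sigma_n^2/\kappa$ with $|t|\ge n/\varrho$ and $|\operatorname{Im}t|\ge|t|/\varrho^2$. It satisfies (2) for large $n$, and Theorem 1 applies.

For the converse, let $K=1$ and $p=q$. In the coordinates $\sqrt n(\phi,\mu^\circ)$, the forms $M$ and $C$ equal $\operatorname{diag}(r_1\mathcal M,r_2I_{n-1})$ and $\operatorname{diag}(0,r_2I_{n-1})$, up to $o_P(1)$ in norm. So $n-1$ eigenvalues $t$ are uniformly $1+o_P(1)$ and do not satisfy (2).

The roots of $\det(\mathcal C-\kappa\mathcal M)$ are almost surely simple. Indeed, the discriminant is a polynomial in the $x_i$. It is nonzero when $\mathcal C$ is diagonal with widely separated entries, because the leading principal minors of $\mathcal M$ are nonzero. Real roots are positive, since $\mathcal C$ and $\mathcal M+\mathcal M^\top$ are positive definite. Simple real roots are approximated by real zeros of (9), by conjugate symmetry. Thus, with probability at least $1-\Psi_1-o(1)$, the other $q+1$ eigenvalues $t$ are real and exceed one.

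**Part (b).** By (8), $T_n/n=U^\top\mathcal V_nU+o_P(1)$. The main term is symmetric of rank $K-1$, and its largest eigenvalue has an almost surely positive limit in law. By the Bauer–Fike theorem and continuity of eigenvalues, $T_n/n$ has an eigenvalue within $o_P(1)$ of it. Hence $M^{-1}C$ has a nonzero eigenvalue $\kappa=O_P\{1/(n^2p)\}$.

Now set $X=0$, keeping $\Pi$. The $\beta$-block of $M^{-1}C$ has eigenvalues 0 and 1. On the $\mu$-block, $C\succeq(c/n)I$ because $B$ meets every group, and $M\preceq(r_1+nr_2)I$. So all nonzero eigenvalues at $X=0$ are at least $c/n^2$.

Since $p\to\infty$, with probability tending to one $\kappa$ is not an eigenvalue at $X=0$. A root of (5) determines $\kappa$, so both roots of (5) then belong to $\chi_1$. Their product is $1-\kappa$, and one has modulus at least $1-|\kappa|$. Apply (6) with $\epsilon_n=|\kappa|$. ∎

### Proof of Theorem 3

**Part (a).** With $u^{-1}=0$, the first identity in (4) also holds for $k=0$. Write $\hat u^k=2u^k-u^{k-1}$. Then $\|\hat u_1^k\|_\infty\le3/n$ and $\|\hat u_3^k\|_\infty\le3\lambda_2$. The $\beta$-row of (4) is

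$$
(r_1X^\top X+r_3I)(\beta^{k+1}-\beta^k)=X^\top\hat u_1^k-\hat u_3^k,
$$

so $\sup_k\|\beta^{k+1}-\beta^k\|=O_P(1/n)$. Put $a^k=\hat u_1^k-r_1X(\beta^{k+1}-\beta^k)$. Sub-Gaussianity gives $F:=\sup_k\|a^k\|_\infty=O_P(\sqrt{\log n}/n)$. By C4 we may assume that $8F/n<\lambda_1$ and $nr_2\ge6r_1$.

Let $J=D^\top D/n$ be the centering matrix, and let $\eta^k=\sum_{j=0}^kJ\mu^j$, so that $\eta^{-1}=\eta^0=0$. Suppose that $s^j=0$ and $\|\eta^j\|_\infty\le4F/(nr_2)$ for $j\le k$. Then $u_2^j=r_2D\eta^j$ for these $j$. Applying $J$ to the $\mu$-row of (4) gives

$$
(r_1+nr_2)\eta^{k+1}=r_1(2\eta^k-\eta^{k-1})+Ja^k .
$$

The right side has sup norm at most $4F$, so the bound holds for $\eta^{k+1}$. The input to the $s$-step is $D\eta^{k+1}$, whose entries are at most $8F/(nr_2)<\lambda_1/r_2$ in absolute value. Hence $s^{k+1}=0$. Induction proves (a), and also

$$
\sup_k\|u_2^k\|_\infty\le8F/n<\lambda_1. \tag{10}
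$$

**Part (b).** Treating $\mu_i+\varepsilon_i$ minus its median as the error, the data satisfy C1–C4 with $K=1$. We work on the events of part (a), Lemma 1 and (7), with $\epsilon$ equal to half the smallest absolute coefficient. Suppose that both residuals tend to zero. In this paragraph and the next, $n$ is large and fixed, and limits are in $k$.

The two residuals give $u^k-u^{k-1}\to0$ and $H(\theta^k-\theta^{k-1})\to0$. By (4), $A^\top u^k\to0$, which means

$$
X^\top u_1^k-u_3^k\to0,\qquad u_1^k-nr_2\eta^k\to0 .
$$

Since $s^k=0$, we also have $J\mu^k\to0$. Put $\phi^k=(\bar\mu^k,\beta^k)$, where $\bar\mu^k$ is the average intercept. Then $z^k=y-Z\phi^k+o(1)$, and the subgradient inequality gives

$$
L_n(\phi^k)-L_n(\phi_0)\le\|Z^\top u_1^k\|\,\|\phi^k-\phi_0\|+o(1),\qquad\|Z^\top u_1^k\|\le\sqrt q\,\lambda_2+o(1).
$$

By (7), eventually $\|\phi^k-\phi_0\|<\epsilon$. Hence every $|w_j^k|$ eventually exceeds $\gamma\lambda_2$, so $u_3^k=0$ and $Z^\top u_1^k\to0$. Every cluster point of the bounded sequence $(\phi^k,u_1^k)$ is therefore the unique pair in Lemma 1, and the sequence converges. So does $u_2^k=Du_1^k/n+o(1)$. By (10) the limit is regular.

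Vanishing residuals thus force regular convergence to the one-group oracle estimator. Theorem 2(a) excludes this with probability at least $\Psi_1-o(1)$. ∎

## APPENDIX C | PROOF OF THEOREM 4

**Part (a).** If $m=0$, both matrices are symmetric positive definite, so all roots are real.

If $m\ne0$, put $\mathcal S=\mathcal M+\mathcal M^\top$, which is positive definite. The matrix $\mathcal S^{-1/2}\mathcal M\mathcal S^{-1/2}$ is $I/2$ plus a nonzero skew-symmetric matrix, so it has nonreal eigenvalues. Since $d\ge q+1$, every positive definite matrix with first entry $d$ is a possible value of $\mathcal C$. This includes $d\mathcal S/2$. Having a nonreal root is an open condition, and (3) charges every nonempty open set of $(x_1,\dots,x_d)$.

**Part (b), Step 1: a Wishart representation.** Standardizing and rotating the covariates transforms both matrices by the same congruence. Given the labels, rotate the rows of the standardized $d\times q$ covariate matrix so that the first $K$ row directions span the group indicators, beginning with the constant direction.

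The weight (3) is then proportional to the squared determinant of the last $q$ rows. It changes the law of their Gram matrix from the standard Wishart law $W_q(q)$ to $W_q(q+2)$. So we may take

$$
\mathcal C=\begin{pmatrix}d&\sqrt d\,\xi^\top\\ \sqrt d\,\xi&\xi\xi^\top+W\end{pmatrix},\qquad
\mathcal M=I+\begin{pmatrix}\Gamma&0\\0&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&0\\-\delta&\delta^2\end{pmatrix}, \tag{11}
$$

with $\xi\sim N(0,I_q)$ independent of $W\sim W_q(q+K+1)$. This proves the first assertion.

Put $N=q+1$. Multiply the first row and column of both matrices by an independent variable $(\chi^2_{d+2}/d)^{1/2}$. By Bartlett's decomposition, $\mathcal C$ becomes a $W_N(N+K+1)$ matrix. Denote its eigenvalues by $N\ell_1,\dots,N\ell_N$.

Its eigenvector matrix can be taken Haar distributed and independent of $\ell$. The first two rows of that matrix can be written as $(Y^\top Y)^{-1/2}Y^\top$, where $Y$ has i.i.d. $N(0,I_2)$ rows $Y_j$, independent of $\ell$. By Sylvester's identity it suffices to find a nonreal zero of

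$$
F_N(\kappa)=\det\{I_2-\kappa\Gamma_N\mathcal G(\kappa)\},\qquad
\mathcal G(\kappa)=\frac1N\sum_j\frac{Y_jY_j^\top}{\ell_j-\kappa}.
$$

Here $\Gamma_N$ is a function of $(\ell,Y)$ that absorbs the two normalizations, and $\Gamma_N\to\Gamma$ in probability. From now on $\delta$ and $\Gamma$ denote their limits.

**Step 2: a local law.** Let $h(\kappa)=N^{-1}\sum_j(\ell_j-\kappa)^{-1}$. Let $h_0$ be the Marchenko–Pastur transform, the root of $\kappa h_0^2+\kappa h_0+1=0$ with positive imaginary part. On the rectangle $1/2\le\operatorname{Re}\kappa\le3$, $0\le\operatorname{Im}\kappa\le1$, it is continuous and $\operatorname{Im}h_0\ge c$. We claim that on this rectangle

$$
E|h(\kappa)-h_0(\kappa)|^2\le c\,(N\operatorname{Im}\kappa)^{-2} \tag{12}
$$

once $N\operatorname{Im}\kappa$ exceeds a constant. Bounds of this type are known. We use the loop equation method, as in Bourgade et al.[16]

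The density of $\ell$ is proportional to $\prod_{i<j}|\ell_i-\ell_j|\prod_j\ell_j^{K/2}e^{-N\ell_j/2}$. Put $Q=\kappa h^2+\kappa h+1$. Integration by parts along the vector field with components $\ell_j/(\ell_j-\kappa)$ gives

$$
E\Big[\bar Q\Big\{Q+\frac{\kappa h'-Kh}{N}\Big\}\Big]=\frac2{N^2}\,E\sum_j\frac{\ell_j}{\ell_j-\kappa}\,\frac{\partial\bar Q}{\partial\ell_j}.
$$

We have $N^{-1}\sum_j|\ell_j-\kappa|^{-2}=\operatorname{Im}h/\operatorname{Im}\kappa$ and $|\ell_j/(\ell_j-\kappa)|\le c/\operatorname{Im}\kappa$. With Young's inequality, these give

$$
E|Q|^2\le c\,(N\operatorname{Im}\kappa)^{-2}E(1+|h|^2).
$$

Since $|h|^2\le c(1+|Q|^2)$, we obtain $E|Q|^2\le c(N\operatorname{Im}\kappa)^{-2}$. Finally $Q=\kappa(h-h_0)(h+h_0+1)$, and the last factor has imaginary part at least $c$. This proves (12).

**Step 3: planting one large row.** Put $\tau=\sqrt{\log N}$, $\eta=\tau/N$ and $a=(2,1/\delta)^\top$, so that $a^\top\Gamma a=-1$. Let $\mathcal J=\{j:\ell_j\in[1,2]\}$. By the Marchenko–Pastur law, $|\mathcal J|\ge cN$ with probability tending to one, and we work on this event.

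Choose $j_*$ uniformly from $\mathcal J$, and redraw $Y_{j_*}$ conditionally on lying in the unit ball around $\sqrt\tau\,a$. This ball has normal probability at least $e^{-c\tau}$. Given $\ell$, the likelihood ratio of the new law of $Y$ to the old is an average of $|\mathcal J|$ independent normalized indicators. Its variance is at most $e^{c\tau}/|\mathcal J|$, which tends to zero. So the two laws differ by $o(1)$ in total variation, and we may use the new one.

Write $\ell_*=\ell_{j_*}$. We show that, uniformly for $\omega$ in any compact subset $\mathcal K$ of the open upper half-plane,

$$
\mathcal G(\ell_*+\eta\omega)=h_0(\ell_*)I_2-\frac{aa^\top}{\omega}+o_P(1). \tag{13}
$$

Cover $[1,2]$ by $O(1/\eta)$ intervals $I$ of length $\eta$. Let $N_I$ count the $\ell_j$ in $I$, and let $D_I$ be the supremum of $|h-h_0|$ over $I+\eta\mathcal K$. The mean value inequality for analytic functions and (12) give $ED_I^2\le c/\tau^2$. For any $x\in I$ we have $N_I\le2\tau\operatorname{Im}h(x+\mathrm i\eta)$, so $EN_I^2\le c\tau^2$. Hence $E\sum_IN_ID_I\le cN/\tau$. Since $j_*$ is uniform on $\mathcal J$, it follows that $h(\ell_*+\eta\omega)=h_0(\ell_*)+o_P(1)$ uniformly on $\mathcal K$.

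Given $\ell$ and $j_*$, consider

$$
\frac1N\sum_{j\ne j_*}\frac{Y_jY_j^\top-I_2}{\ell_j-\kappa},\qquad\kappa=\ell_*+\eta\omega .
$$

Its conditional second moment is at most $c\operatorname{Im}h(\kappa)/(N\operatorname{Im}\kappa)$, which is $O_P(1/\tau)$ uniformly on a slightly larger compact set. The mean value inequality makes this sum uniformly $o_P(1)$ on $\mathcal K$. The remaining term is $-(Y_{j_*}Y_{j_*}^\top-I_2)/(\tau\omega)$, which tends to $-aa^\top/\omega$. This proves (13).

**Step 4: the nonreal zero.** The matrix $\Gamma$ has rank one and trace $\delta^2$. By (13), locally uniformly in $\omega$,

$$
F_N(\ell_*+\eta\omega)=1-\ell_*\delta^2h_0(\ell_*)-\frac{\ell_*}{\omega}+o_P(1).
$$

The main term has the simple zero $\omega_*=\ell_*/\{1-\ell_*\delta^2h_0(\ell_*)\}$. Because $\operatorname{Im}h_0\ge c$ on $[1,2]$, this zero stays in a fixed compact subset of the open upper half-plane. By Rouché's theorem, $F_N$ has a zero with positive imaginary part with probability tending to one. Hence $\Psi_K\to1$. ∎
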